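# On the tails of species sampling random probability measures: An exact lower envelope test for arbitrary weights and boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract** Gil-Leyva, Palacios Ramirez and de Carvalho found almost sure envelopes for the tail of a Pitman–Yor process, and asked about general species sampling processes. We treat every proper species sampling process on the half-line with infinitely many atoms and a non-atomic centering measure. Conditionally on the weights, we give a necessary and sufficient integral test for the tail to fall below a positive boundary infinitely often. No regularity is required of the weights or of the boundary. A companion series gives the value of the upper limit of the ratio of tail to boundary. We also characterize the weights for which the lower test reduces to a simpler integral for all monotone boundaries. Consequences include a distribution-free law of the iterated logarithm, and second-order envelopes for Pitman–Yor processes, other stick-breaking processes, and hierarchical Dirichlet and Pitman–Yor processes.

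**Keywords** Hierarchical process, Integral test, Maximal inequality, Pitman–Yor process, Species sampling process

## 1 Introduction

The tail $\bar G$ of a random probability measure can be much lighter than the tail $\bar G_0$ of its mean. Doss and Sellke (1982) quantified this for the Dirichlet process, and Palacios et al. (2025) did so for normalized generalized gamma processes. Gil-Leyva, Palacios Ramirez and de Carvalho, hereafter GPC, treated the Pitman–Yor process with discount $\sigma\in(0,1)$. Writing $t=\bar G_0(x)$ and $L(t)=t^{1/\sigma}\{\log|\log t|\}^{1-1/\sigma}$, their Theorem 1 states that, almost surely,

$$\liminf_{x\to\infty}\frac{\bar G(x)}{L(t)}=\kappa,\qquad \limsup_{x\to\infty}\frac{\bar G(x)}{t^{1/\sigma}|\log t|^{r/\sigma}}=\begin{cases}0,&r>1,\\ \infty,&r\le 1,\end{cases}\tag{1.1}$$

for some random variable $\kappa\in(0,\infty)$. Their proof compares the process with a normalized stable subordinator. They leave open the tails of general stick-breaking, species sampling and hierarchical processes.

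This paper replaces (1.1) by a theorem for arbitrary positive weights and arbitrary positive normalizing functions. On the lower side it decides exactly which boundaries are reached infinitely often, which is finer information than the value of the lower limit.

### 1.1 Background on species sampling processes

A proper species sampling process (Pitman 1996) is a random probability measure

$$P=\sum_{j=1}^\infty\pi_j\delta_{\xi_j},\qquad \xi_j\overset{\rm iid}{\sim}P_0,\tag{1.2}$$

whose weights sum to one and are independent of the atoms. Throughout, $P_0$ is non-atomic on $\mathbb R_+$, with right endpoint $x^*\le\infty$, and all $\pi_j$ are positive. With finitely many positive weights, the tail would vanish before $x^*$. We put $\bar G(x)=P\{(x,\infty)\}$ and $\bar G_0(x)=P_0\{(x,\infty)\}$.

Stick-breaking weights have the form $\pi_j=\nu_j\prod_{i<j}(1-\nu_i)$. Independent $\nu_j\sim\mathsf{Be}(1-\sigma,\theta+j\sigma)$ give $\mathrm{PYP}(\sigma,\theta,P_0)$, and $\sigma=0$ gives the Dirichlet process.

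We write $\log_d$ for the $d$-fold iterated logarithm. In limits as $x\uparrow x^*$, the letter $t$ always stands for $\bar G_0(x)$.

### 1.2 Preview of some consequences

For $\mathrm{PYP}(\sigma,\theta,P_0)$ with $0<\sigma<1$ and $\theta>-\sigma$, the first half of (1.1) sharpens to

$$\liminf_{x\uparrow x^*}\frac{\log_2(1/t)}{\log_3(1/t)}\left\{\frac{\bar G(x)}{\kappa L(t)}-1\right\}=-\frac{3(1-\sigma)}{2\sigma}\quad\text{a.s.},\tag{1.3}$$

where the constant can be read from the sticks:

$$\kappa=\lim_{j\to\infty}\{(1-\sigma)j\}^{(1-\sigma)/\sigma}\prod_{i\le j}(1-\nu_i).\tag{1.4}$$

With suitable $\sigma$ and $\kappa$, (1.3) also holds for a three-parameter family of beta sticks, and for hierarchical Pitman–Yor processes with positive discounts. For a hierarchical Dirichlet process with $d$ levels and top-level precision $\theta_1$, we obtain

$$\limsup_{x\uparrow x^*}\frac{\theta_1t\log_d\{1/\bar G(x)\}-\log_2(1/t)}{\log_3(1/t)}=2\quad\text{a.s.}\tag{1.5}$$

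### 1.3 On envelopes and integral tests

There is a classical theory for subordinators. Fristedt (1967) extended Khintchine's test for upper functions, and Fristedt and Pruitt (1971) found lower functions of iterated logarithm type. Lower integral tests are due to Breiman (1968) in the stable case and to Pruitt (1991) for more general subordinators. The analogue for sample maxima is the Robbins–Siegmund criterion; see Klass (1985).

After a change of variable, the tail of (1.2) has exchangeable increments. Kallenberg (1974, 2005) carried growth results from Lévy processes over to such processes. The upper test in Theorem 2(a) below is of the Fristedt–Kallenberg type and is included for completeness.

Also, the law of the ranked $\mathrm{PYP}(\sigma,\theta,P_0)$ weights is absolutely continuous with respect to the law for $\theta=0$ (Pitman and Yor 1997, Proposition 14). For that particular process, (1.3) can therefore be reached from the stable case as well. Our main contribution is Theorem 1(a), which needs no underlying subordinator, no regular variation and no monotonicity of the boundary. We also give the characterization in Theorem 2, and explicit tests that assume only a rate of decay of the weights.

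### 1.4 Outline

Section 2 states the two inequalities on which the proofs rest. Section 3 contains the main results, Section 4 applies them to specific priors, and Section 5 records what remains open. Proofs are in the Appendix.

## 2 Bernoulli representation and bounds

### 2.1 The tail given the weights

Except in Section 4 and Appendix D, we condition on the weights. Thus $\mathbb P$, $\mathbb E$ and "a.s." refer to the atoms, and boundaries may depend on the weights. Probability spaces are complete, and upper bounds for uncountable unions refer to outer probability.

Let $p_1\ge p_2\ge\cdots$ be the ranked weights, relabel the atoms accordingly, and put

$$r_n=\sum_{j>n}p_j,\qquad N(y)=\#\{j:p_j>y\}.$$

The variables $U_j=\bar G_0(\xi_j)$ are independent and uniform on $(0,1)$. Almost surely, none of them equals one of the countably many values that $\bar G_0$ takes on an interval of constancy. Hence, a.s. for all $x$,

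$$\bar G(x)=X\{\bar G_0(x)\},\qquad X(t)=\sum_jp_j\mathbf 1\{U_j<t\}.\tag{2.1}$$

Our tests use only the marginal distribution functions

$$F(t,y)=\mathbb P\{X(t)\le y\}.$$

For $y>0$ and $t<1$ these are positive, because $F(t,y)\ge(1-t)^n$ once $r_n\le y$.

### 2.2 Maximal and correlation bounds

The first bound says that a lower deviation of probability $e^{-\ell}$ gains at most a constant factor from being allowed to occur anywhere in a window of relative length $1/\ell$.

**Proposition 1 (Maximal bound)** *There is an absolute constant $C$ with the following property. For all weights, all $\ell\ge1$, all $0<a<b\le1/2$ with $b\le a(1+1/\ell)$, and every function $h:[a,b]\to(0,\infty)$,*

$$\mathbb P\{X(t)\le h(t)\text{ for some }t\in[a,b]\}\le C\Big[\sup_{a\le t\le b}F\{t,h(t)\}+e^{-\ell}\Big].$$

The second bound controls the dependence between deviations at different times.

**Proposition 2 (Correlation bounds)** *Let $0<s\le t\le1/2$, $\rho=(s/t)^{1/2}$, $A=\{X(s)\le y\}$ and $B=\{X(t)\le y'\}$. Then*

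(a) $\mathbb P(A\cap B)\le\{\mathbb P(A)\mathbb P(B)\}^{1/(1+\rho)}$;

(b) $|\mathrm{Cov}(\mathbf 1_A,\mathbf 1_B)|\le\rho\{\mathbb P(A^c)\mathbb P(B^c)\}^{1/2}$.

Proposition 2 rests on known ideas. Part (a) adapts the two-point argument of Bonami (1970). Nourdin et al. (2020), who credit S. Bachmann for earlier versions, showed that hypercontractivity holds on Poisson space for decreasing functionals, and (a) is a Bernoulli counterpart. Part (b) is the tensorization of maximal correlation (Witsenhausen 1975).

## 3 Statement of main results

### 3.1 Right tail

Let $h:(0,1/2]\to(0,\infty)$ be any function, and define

$$E_h=\big\{\bar G(x)\le h\{\bar G_0(x)\}\text{ along some sequence }x\uparrow x^*\big\}.$$

Put $q(t)=F\{t,h(t)\}$ and

$$\Lambda(t)=1-\log q(t),\qquad \Lambda_*(t)=\inf_{0<s\le1/2}\Lambda(s)\max\Big(\frac st,\frac ts\Big).$$

Then $1\le\Lambda_*\le\Lambda$, and $\log\Lambda_*$ is a 1-Lipschitz function of $\log t$. The two test quantities are

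$$\mathcal I(h)=\int_0^{1/2}\Lambda_*(t)e^{-\Lambda_*(t)}\frac{dt}{t},\qquad \mathcal S(h)=\sum_{k\ge1}\ \sup_{2^{-k-1}<t\le2^{-k}}\{1-q(t)\}.$$

**Theorem 1 (Envelopes for species sampling processes)** *Let $P$ be as in (1.2), with arbitrary positive weights, and let $h$ be any positive function.*

(a) *$\mathbb P(E_h)=0$ if $\mathcal I(h)<\infty$, and $\mathbb P(E_h)=1$ if $\mathcal I(h)=\infty$.*

(b) *If $\mathcal S(h)=\infty$, then a.s. $\bar G(x)>h(t)$ along some sequence $x\uparrow x^*$. If $\mathcal S(h)<\infty$, then $\limsup_{x\uparrow x^*}\bar G(x)/h(t)\le1$ a.s.*

*Consequently, with $\sup\emptyset=0$ and $\inf\emptyset=\infty$, almost surely*

$$\liminf_{x\uparrow x^*}\frac{\bar G(x)}{h(t)}=\sup\{c>0:\mathcal I(ch)<\infty\},\qquad \limsup_{x\uparrow x^*}\frac{\bar G(x)}{h(t)}=\inf\{c>0:\mathcal S(ch)<\infty\}.$$

The test in (a) depends on the weights and the boundary only through $q$. On the scale of conditional quantiles, all these processes therefore share the same lower envelope.

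**Corollary 1 (Distribution-free law)** *For every process (1.2) with positive weights,*

$$\limsup_{x\uparrow x^*}\frac{-\log F\{t,\bar G(x)\}-\log_2(1/t)}{\log_3(1/t)}=2\quad\text{a.s.}$$

For monotone $h$, one would like to replace $\Lambda_*$ by $\Lambda$, that is, to use

$$\mathcal J(h)=\int_0^{1/2}q(t)\log\frac{e}{q(t)}\,\frac{dt}t.$$

The next result identifies the weights for which this is always legitimate.

**Theorem 2 (Monotone boundaries)** *Let $R=\sup_{n\ge1}r_n/(np_n)$.*

(a) *Suppose $R<\infty$ and $h$ is positive and nondecreasing. Then $\mathbb P(E_h)$ is $0$ or $1$ according as $\mathcal J(h)$ is finite or infinite. Moreover, $\limsup_{x\uparrow x^*}\bar G(x)/h(t)$ is a.s. $0$ or $\infty$ according as $\int_0N\{h(t)\}\,dt$ is finite or infinite.*

(b) *If $R=\infty$, there is a positive nondecreasing $h$ with $\mathcal J(h)<\infty$ and $\mathbb P(E_h)=1$.*

Here and below, $\int_0$ denotes an integral over a sufficiently small right neighbourhood of zero.

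### 3.2 Explicit tests

**Theorem 3 (Power-law weights)** *Suppose that, for some $\sigma\in(0,1)$ and $D\in(0,\infty)$,*

$$N(y)=Dy^{-\sigma}\big[1+O\{1/\log_2(1/y)\}\big],\qquad y\downarrow0.\tag{3.1}$$

*Put $\kappa=\sigma(1-\sigma)^{(1-\sigma)/\sigma}\{D\,\Gamma(1-\sigma)\}^{1/\sigma}$. For positive nondecreasing $h$, let*

$$H(t)=\{\kappa^\sigma t\,h(t)^{-\sigma}\}^{1/(1-\sigma)}.$$

*Then $\mathbb P(E_h)$ is $0$ or $1$ according as*

$$\int_0\{1+H(t)\}^{1/2}e^{-H(t)}\frac{dt}t$$

*is finite or infinite. The upper limit of $\bar G(x)/h(t)$ is a.s. $0$ or $\infty$ according as $\int_0h(t)^{-\sigma}dt$ is finite or infinite. In particular, (1.3) holds, and so does (1.1) as $x\uparrow x^*$.*

**Theorem 4 (Rapidly decreasing weights)** *Suppose that, for some integer $d\ge1$, some $\mu>0$ and some $\beta\in(0,1)$,*

$$\log_d(1/\pi_j)=\mu j+O(j^\beta),\qquad j\to\infty.\tag{3.2}$$

*For positive nondecreasing $h$ with $h(0+)=0$, let $H(t)=\mu^{-1}t\log_d\{1/h(t)\}$. Then $\mathbb P(E_h)$ is $0$ or $1$ according as*

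$$\int_0\{1+H(t)\}e^{-H(t)}\frac{dt}t$$

*is finite or infinite. The upper limit of $\bar G(x)/h(t)$ is a.s. $0$ or $\infty$ according as $\int_0H(t)\,dt/t$ is finite or infinite. In particular, (1.5) holds with $1/\mu$ in place of $\theta_1$.*

The lower tests in Theorems 3 and 4 have the forms of Breiman's test and of the Robbins–Siegmund test, respectively. Both arise here from the same integral $\mathcal J$.

## 4 Illustrations

### 4.1 Stick-breaking and hierarchical processes

A hierarchy with $d$ levels is defined by $P_i\mid P_{i-1}\sim\mathrm{PYP}(\sigma_i,\theta_i,P_{i-1})$ for $i=1,\dots,d$. Each level uses fresh sticks and draws its atoms from $P_{i-1}$. After equal atoms are merged, $P_d$ has the form (1.2), with the atoms of $P_1$.

**Proposition 3** *The following hold for almost every realization of the weights.*

(a) *Let $\nu_j\sim\mathsf{Be}(\alpha,\theta+\tau j)$ be independent, with $\alpha,\tau>0$ and $\theta>-\tau$. Then (3.1) holds with*

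$$\sigma=\frac{\tau}{\alpha+\tau},\qquad D=W^\sigma\frac{\Gamma(\alpha+\sigma)}{\Gamma(\alpha)},\qquad W=\frac1\tau\lim_{j\to\infty}j^{\alpha/\tau}\prod_{i\le j}(1-\nu_i).$$

(b) *Let the $\nu_j\in(0,1)$ be iid, with $\log\nu_1$ and $\log(1-\nu_1)$ square integrable. Then (3.2) holds with $d=1$ and $\mu=-\mathbb E\log(1-\nu_1)$.*

(c) *If all $\sigma_i=0$, the weights of $P_d$ satisfy (3.2) with this $d$ and $\mu=1/\theta_1$.*

(d) *If all $\sigma_i\in(0,1)$, the weights of $P_d$ satisfy (3.1) with $\sigma=\sigma_1\cdots\sigma_d$.*

Taking $\alpha=1-\sigma$ and $\tau=\sigma$ in (a) gives $D\,\Gamma(1-\sigma)=W^\sigma$, and hence (1.4). Thus Theorem 3 contains Theorem 1 of GPC. Part (c) gives (1.5).

### 4.2 Tails of the posterior

Take a Pitman–Yor prior with $\sigma>0$ and a finite sample with $k$ distinct values. By Pitman (1996, Corollary 20), the posterior is the law of $ZQ$ plus a measure carried by the observations. Here $Q\sim\mathrm{PYP}(\sigma,\theta+k\sigma,P_0)$, and $Z\in(0,1)$ is an independent beta variable.

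As GPC observe, only $ZQ$ contributes beyond the sample maximum. The conclusions of Theorem 3 therefore hold for the posterior, with $\kappa$ equal to $Z$ times the constant (1.4) of $Q$.

## 5 Closing remarks

Theorem 1 settles the lower envelope problem for (1.2), and determines the upper limit for every normalization. One case remains undecided on the upper side. When $\mathcal S(h)<\infty$ and the upper limit equals exactly one, we do not determine whether the tail exceeds $h$ itself infinitely often. The proof of Theorem 2 shows that this case cannot occur when $R<\infty$. Measures whose weights depend on their atoms are outside the scope of our arguments.

## Appendix

Constants $c,C\in(0,\infty)$ may change from line to line. They are absolute in Appendix B and in the proof of Theorem 1, and may depend on the weights afterwards. We write $f\asymp g$ when $cg\le f\le Cg$.

### Appendix A. Auxiliary lemmata

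Lemma 1 collects standard inequalities (see Boucheron et al. 2013 for (a), and Petrov 1995 for (b)). They extend to the convergent series used below by taking limits.

**Lemma 1** *Let $Y=\sum Y_j$ be a sum of independent centered variables, with variance $s^2>0$.*

(a) *(Bernstein) If $|Y_j|\le p$ for all $j$, then $\mathbb P\{|Y|>s\sqrt{2\ell}+p\ell\}\le2e^{-\ell}$.*

(b) *(Berry–Esseen) The distribution function of $Y/s$ is uniformly within $s^{-3}\sum\mathbb E|Y_j|^3$ of the standard normal one. If $|Y_j|\le p$, this bound is at most $p/s$.*

We also use $1-\delta\ge4^{-\delta}$ for $0\le\delta\le1/2$. For a Bernoulli($\delta$) variable $B$ and $z\ge0$, we have

$$\mathbb Ee^{z(\delta-B)}\le\exp\{\delta(e^{-z}-1+z)\}\le e^{\delta z^2/2}.\tag{A.1}$$

**Lemma 2 (Shift inequality)** *Let $Y=Y_0+Y_1+\dots+Y_K$ have independent summands. Suppose there are $w>0$ and numbers $m_i$ such that*

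$$\mathbb P(Y_i\le m_i)\ge\tfrac14,\qquad\mathbb P(Y_i\ge m_i+w)\ge\tfrac14,\qquad1\le i\le K.$$

*Then $\mathbb P(Y\le y+w)\le32\,\mathbb P(Y\le y)+e^{-K/32}$ for every real $y$.*

*Proof* For $1\le i\le K$, independence gives

$$\mathbb P(Y\le y+w,\ Y_i\ge m_i+w)\le\mathbb P(Y-Y_i\le y-m_i)\le4\,\mathbb P(Y\le y).$$

Let $T$ count the indices $i\ge1$ with $Y_i\ge m_i+w$. Summing over $i$ yields

$$(K/8)\,\mathbb P(Y\le y+w,\ T\ge K/8)\le4K\,\mathbb P(Y\le y).$$

Since $\mathbb ET\ge K/4$, Hoeffding's inequality gives $\mathbb P(T<K/8)\le e^{-K/32}$. □

### Appendix B. Proofs of the bounds

#### Proof of Proposition 1

Since $X\le1$, we may assume $h\le1$. Set

$$K=\lceil32\ell\rceil,\quad n=K\Big\lceil\frac1{2a}\Big\rceil,\quad V=\sum_{j>n}p_j^2,\quad s=\sqrt{aV/K},\quad w=\max(p_n,s/40).$$

Then $n\le33\ell/a$ and $aV\le C\ell w^2$. Write $\tilde F(y)=F(a,y)+e^{-\ell}$. We show that a shift by $w$ changes $\tilde F$ by a bounded factor, and that on $[a,b]$ the process falls below a linear drift only by amounts of order $w$.

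*Step 1: for all real $y$,*

$$\tilde F(y+w)\le32\tilde F(y).\tag{B.1}$$

It suffices to split $X(a)$ as in Lemma 2.

Suppose first that $w=p_n$. Divide $\{1,\dots,n\}$ into $K$ blocks of size $\lceil1/(2a)\rceil$, and let $Y_i$ be the contribution of block $i$ to $X(a)$. Then

$$\mathbb P(Y_i=0)=(1-a)^{\lceil1/(2a)\rceil}\in[1/4,e^{-1/2}],$$

and $Y_i\ge p_n$ whenever $Y_i\neq0$. Lemma 2 applies with $m_i=0$.

Suppose next that $s>40p_n$. Let $Y_i$ be the contribution of the indices $n+i+kK$, $k\ge0$, and let $V_i$ be the sum of their squared weights. Since the weights are ranked,

$$V_1\ge\dots\ge V_K\ge V_1-p_n^2\ge V/K-p_n^2\ge V/(2K).$$

The standard deviation $s_i=\{a(1-a)V_i\}^{1/2}$ of $Y_i$ is therefore at least $s/2>20p_n$. By Lemma 1(b), the normal approximation to $Y_i$ has error at most $1/20$. A standard normal variable exceeds $1/2$ with probability greater than $0.3$. Hence both $\{Y_i\le\mathbb EY_i\}$ and $\{Y_i\ge\mathbb EY_i+s_i/2\}$ have probability at least $1/4$. As $s_i/2\ge w$, Lemma 2 applies again.

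*Step 2: decomposition of the increments.* Let $\mathcal F$ be generated by the indicators $\mathbf 1\{U_j<a\}$, and let $O=\{j:U_j\ge a\}$. Given $\mathcal F$, the variables $U_j'=(U_j-a)/(1-a)$, $j\in O$, are iid uniform. For $t\in[a,b]$, put

$$\delta_t=\frac{t-a}{1-a}\le\min\Big(\frac12,\frac{2a}\ell\Big).$$

Then

$$X(t)=X(a)+(t-a)r_n+B(t)-M(t)-\delta_t\Delta,\tag{B.2}$$

where

$$B(t)=\sum_{j\in O,\,j\le n}p_j\mathbf 1\{U_j'<\delta_t\},\qquad M(t)=\sum_{j\in O,\,j>n}p_j\big(\delta_t-\mathbf 1\{U'_j<\delta_t\}\big),$$

and $\Delta=\sum_{j>n}p_j(\mathbf 1\{U_j<a\}-a)$.

By Lemma 1(a), there is $\Omega_0\in\mathcal F$ with $\mathbb P(\Omega_0^c)\le2e^{-\ell}$ on which

$$|\Delta|\le\sqrt{2aV\ell}+p_n\ell\le C\ell w.$$

On $\Omega_0$ we thus have $|\delta_t\Delta|\le Cw$ for all $t\in[a,b]$.

*Step 3: a fixed time.* Given $\mathcal F$, the variables $B(t)$ and $M(t)$ are independent. The first vanishes with probability at least $(1-\delta_t)^n\ge4^{-66}$. The second is centered, with variance at most $\delta_tV\le Cw^2$. Chebyshev's inequality and (B.2) give

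$$F(t,y)\ge c\big[F\{a,y-(t-a)r_n-Cw\}-2e^{-\ell}\big].$$

Applying (B.1) a bounded number of times, we obtain

$$\tilde F\{y-(t-a)r_n\}\le C\{F(t,y)+e^{-\ell}\},\qquad t\in[a,b],\ y\in\mathbb R.\tag{B.3}$$

Let $y^*=\sup_{a\le t\le b}\{h(t)-(t-a)r_n\}$, and choose a time at which this supremum is attained to within $w$. By (B.1) and (B.3),

$$\tilde F(y^*)\le C\Big[\sup_{a\le t\le b}F\{t,h(t)\}+e^{-\ell}\Big].\tag{B.4}$$

*Step 4: the whole window.* Given $\mathcal F$, the process $M(t)/(1-\delta_t)$ is the left-continuous version of a martingale started at zero. By (A.1), for $\lambda\ge0$,

$$\mathbb E\big[e^{\lambda M(b)/(1-\delta_b)}\mid\mathcal F\big]\le e^{2\lambda^2\delta_bV}\le e^{C\lambda^2w^2}.$$

Put $M^*=\sup_{a\le t\le b}M(t)\ge0$. Doob's inequality, optimized over $\lambda$, gives

$$\mathbb P(M^*\ge kw\mid\mathcal F)\le e^{-ck^2},\qquad k\ge0.$$

Suppose that $\Omega_0$ occurs and $X(t)\le h(t)$ for some $t\in[a,b]$. Since $B(t)\ge0$, (B.2) implies $X(a)\le y^*+Cw+M^*$. Splitting according to the integer part of $M^*/w$ and using (B.1), the probability in the proposition is at most

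$$2e^{-\ell}+\sum_{k\ge0}e^{-ck^2}F\{a,y^*+(C+k+1)w\}\le C\tilde F(y^*)\sum_{k\ge0}32^ke^{-ck^2}.$$

The series converges, and (B.4) completes the proof. □

#### Proof of Proposition 2

The correlation between $\mathbf 1\{U_j<s\}$ and $\mathbf 1\{U_j<t\}$ is

$$\rho_0=\left\{\frac{s(1-t)}{t(1-s)}\right\}^{1/2}\le\rho.$$

(a) Put $\eta=1+\rho\in(1,2]$. Let $f$ be a nonnegative nonincreasing function of one Bernoulli variable with success probability at most $1/2$. We claim that

$$\|f\|_\eta^2\ge(\mathbb Ef)^2+\rho\,\mathrm{Var}f.\tag{B.5}$$

We may assume $f=1+Z$ with $\mathbb EZ=0$. The negative value of $Z$ is at least $-1$ and is the larger of its two values in modulus. Hence $|Z|\le1$, and $\mathbb EZ^k\le0$ for odd $k$. Also $(-1)^k\binom\eta k\ge0$ for $k\ge2$. The binomial series, which converges absolutely on $[-1,1]$, now gives

$$\mathbb Ef^\eta\ge1+\tfrac12\eta\rho\,\mathbb EZ^2\ge(1+\rho\,\mathbb EZ^2)^{\eta/2}.$$

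This proves (B.5).

Let $f$ and $g$ be such functions of $\mathbf 1\{U_1<s\}$ and $\mathbf 1\{U_1<t\}$, respectively. By Cauchy–Schwarz and (B.5),

$$\mathbb Efg\le\mathbb Ef\,\mathbb Eg+\rho(\mathrm{Var}f\,\mathrm{Var}g)^{1/2}\le\|f\|_\eta\|g\|_\eta.$$

This extends by induction to nonnegative nonincreasing functions of $n$ coordinates. Indeed, condition on $U_n$ and apply the inequality for $n-1$ coordinates. The two resulting norms are nonincreasing functions of the last indicators, so the one-coordinate inequality applies to them.

Apply the result to the indicators of $A$ and $B$ with $X$ truncated after $n$ terms. These events decrease to $A$ and $B$ as $n\to\infty$.

(b) For a finite set $J$, let $\chi_J^s$ be the product over $j\in J$ of the standardized variables $\mathbf 1\{U_j<s\}$. These products form an orthonormal basis for functions of the indicators at time $s$, and

$$\mathbb E\chi_J^s\chi_{J'}^t=\rho_0^{|J|}\mathbf 1\{J=J'\}.$$

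Expand $\mathbf 1_A$ and $\mathbf 1_B$ in the two bases and apply Cauchy–Schwarz. The covariance is at most $\rho(\mathrm{Var}\mathbf 1_A\,\mathrm{Var}\mathbf 1_B)^{1/2}$ in modulus, which implies (b). □

### Appendix C. Proofs of main results

By (2.1) and the continuity of $\bar G_0$, it suffices to study $X(t)$ as $t\downarrow0$.

#### Proof of Theorem 1

In part (a) we use the variable $u=\log(1/t)\ge\log2$, and regard $q$, $\Lambda$ and $\Lambda_*$ as functions of $u$. Put $A_u=\{X(e^{-u})\le h(e^{-u})\}$. Let $\varphi(z)=ze^{-z}$, which decreases on $[1,\infty)$, so that $\mathcal I(h)=\int\varphi\{\Lambda_*(u)\}\,du$.

*Case 1 ($\mathcal I(h)<\infty$).* Define $u_0=\log2$, $\ell_k=\Lambda_*(u_k)$ and $u_{k+1}=u_k+1/(2\ell_k)$. Since $\Lambda_*$ is locally bounded, $u_k\to\infty$.

We have $e^{1/(2\ell_k)}\le1+1/\ell_k$. The Lipschitz property of $\log\Lambda_*$ therefore gives $|\Lambda_*-\ell_k|\le1$ on $[u_k,u_{k+1}]$. In particular, $q\le e^{2-\ell_k}$ there. By Proposition 1,

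$$\mathbb P\Big(\bigcup_{u_k\le u\le u_{k+1}}A_u\Big)\le Ce^{-\ell_k}\le C\int_{u_k}^{u_{k+1}}\varphi\{\Lambda_*(u)\}\,du.$$

The Borel–Cantelli lemma yields $\mathbb P(E_h)=0$.

*Case 2 ($\mathcal I(h)=\infty$).* For each integer $m\ge1$, choose a maximal subset $T_m$ of $\{u:m\le\Lambda(u)<m+1\}$ whose points are at least $1/m$ apart. Let $T=\bigcup_mT_m$, a countable set. On $T_m$ we have $e^{-m}<q\le e^{1-m}$. It follows that $\sum q(v)$ is finite over every bounded part of $T$.

By maximality, every point with $m\le\Lambda<m+1$ lies within $1/m$ of $T_m$. Therefore

$$\Lambda_*(u)\ge\inf_{m\ge1,\ v\in T_m}\big\{m+(m|u-v|-1)^+\big\}.$$

The integral of $\varphi\{m+(m|u-v|-1)^+\}$ over $u\in\mathbb R$ equals $(2/m)(2m+1)e^{-m}\le6e^{-m}$. Bounding a supremum by a sum, we get, for every $h$,

$$\mathcal I(h)\le6\sum_{v\in T}q(v).\tag{C.1}$$

In the present case, the sum thus diverges over $T\cap[u',\infty)$ for every $u'$.

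Take $u\in T_m$ and $v\in T_{m'}$ with $m\le m'$. Put $z=|u-v|$ and $\rho=e^{-z/2}$. If $2m'\rho\le1$, Proposition 2(a) gives

$$\mathbb P(A_u\cap A_v)\le\{q(u)q(v)\}^{1-\rho}\le e\,q(u)q(v).$$

Otherwise $z<2\log(2m')$. In that case we use

$$\frac1{1+\rho}\ge\frac12+\frac{1-\rho}4\ge\frac12+\frac{\min(z,1)}{12},$$

and Proposition 2(a) gives

$$\mathbb P(A_u\cap A_v)\le e^2q(u)\,e^{-(m'-m)/2}\,e^{-m'\min(z,1)/12}.\tag{C.2}$$

Fix $u$ and $m'$. Because $T_{m'}$ is $1/m'$-separated, the sum of the last factor over the relevant $v$ is at most

$$2\sum_{k\ge0}e^{-k/12}+\{4m'\log(2m')+1\}e^{-m'/12}\le C.$$

Summing also over $m'\ge m$, the terms (C.2) contribute at most $Cq(u)$.

Let $Z$ be the sum of $\mathbf 1_{A_v}$ over a finite subset of $T\cap[u',\infty)$. We have shown that

$$\mathbb EZ^2\le e(\mathbb EZ)^2+C\,\mathbb EZ.$$

Now $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$, and $\mathbb EZ$ can be made arbitrarily large. So, with probability at least $1/e$, some $A_v$ with $v\in T\cap[u',\infty)$ occurs. Letting $u'\to\infty$, the event that $A_v$ occurs for arbitrarily large $v\in T$ has probability at least $1/e$.

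Deleting finitely many terms from (2.1) does not change $X$ near zero. This event is therefore a tail event of $(U_j)$, and it has probability one.

*Case 3 ($\mathcal S(h)=\infty$).* We return to the variable $t$. Choose $t_k\in(2^{-k-1},2^{-k}]$ with $\sum_k\{1-q(t_k)\}=\infty$, and put $B_k=\{X(t_k)>h(t_k)\}$. By Proposition 2(b),

$$|\mathrm{Cov}(\mathbf 1_{B_k},\mathbf 1_{B_l})|\le2^{-|k-l|/2}\{\mathbb P(B_k)+\mathbb P(B_l)\}.$$

The variance of $\sum_{k\le n}\mathbf 1_{B_k}$ is thus at most a constant times its mean. By Chebyshev's inequality, infinitely many $B_k$ occur a.s.

*Case 4 ($\mathcal S(h)<\infty$).* Fix $\varepsilon\in(0,1)$. Divide each dyadic interval into $\lceil2/\varepsilon\rceil$ equal pieces $(a,b]$, so that $a\ge(1-\varepsilon/2)b$.

Let $s\in(a,b]$. Given the set $\{j:U_j<b\}$, the mean of $X(b)-X(s)$ is $(1-s/b)X(b)\le\varepsilon X(b)/2$. By Markov's inequality, $X(s)\ge(1-\varepsilon)X(b)$ with conditional probability at least $1/2$. Hence

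$$\mathbb P\{(1-\varepsilon)X(b)>h(s)\}\le2\{1-q(s)\}.$$

Letting $h(s)$ decrease to its infimum over $(a,b]$, and using the monotonicity of $X$, we obtain

$$\mathbb P\{(1-\varepsilon)X(s)>h(s)\text{ for some }s\in(a,b]\}\le2\sup_{a<s\le b}\{1-q(s)\}.$$

These bounds are summable, so $\limsup X/h\le1/(1-\varepsilon)$ a.s. Let $\varepsilon\downarrow0$ along a sequence.

Finally, $\mathcal I(ch)$ is nondecreasing in $c$ and $\mathcal S(ch)$ is nonincreasing in $c$. The two limit formulas follow by applying (a) and (b) to $ch$ for rational $c>0$. □

#### Proof of Corollary 1

By a theorem of Lévy (1931), a convergent series of independent discrete variables has a continuous law if the product of their largest point probabilities is zero. Hence $F(t,\cdot)$ is continuous.

For real $\gamma$, put $q_\gamma(t)=\exp\{-\log_2(1/t)-\gamma\log_3(1/t)\}$ on a small interval $(0,t_0]$, and $q_\gamma(t)=q_\gamma(t_0)$ afterwards. Let $h(t)>0$ be the largest solution of $F(t,y)=q_\gamma(t)$. Then $X(t)\le h(t)$ if and only if $F\{t,X(t)\}\le q_\gamma(t)$.

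For small $t_0$, the function $\log\Lambda$ is 1-Lipschitz in $\log t$, so $\Lambda_*=\Lambda$. Thus $\mathcal I(h)$ converges together with $\int^\infty u^{-1}(\log u)^{1-\gamma}du$, that is, exactly when $\gamma>2$. Apply Theorem 1(a). □

#### Proof of Theorem 2

*(a), lower test.* Since $\Lambda_*\le\Lambda$, we have $\mathcal J(h)\le e\,\mathcal I(h)$. It remains to show that $\mathcal J(h)<\infty$ implies $\mathcal I(h)<\infty$.

In the proof of Proposition 1 we now have $(t-a)r_n\le(a/\ell)Rnp_n\le33Rw$. By (B.1) and (B.3), there is $C_R\ge1$ such that

$$F(a,y)\le C_R\{F(t,y)+e^{-\ell}\},\qquad a\le t\le\min\{a(1+1/\ell),1/2\}.$$

Take $y=h(a)$ and $\ell=\Lambda(a)+\log(2C_R)$. As $h$ is nondecreasing, $q(t)\ge q(a)/(2C_R)$ on this range.

Pass to the variable $u$ and the sets $T_m$ constructed above. We obtain $c_1\in(0,1)$ and $C_1$ such that $\Lambda\le m+C_1$ on $[v-c_1/m,v]$ whenever $v\in T_m$ and $v\ge2$. For fixed $m$ these intervals are disjoint. Hence

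$$\sum_{v\in T,\,v\ge2}q(v)\le C\int\sum_{m\ge1}me^{-m}\mathbf 1\{m\ge\Lambda(u)-C_1\}\,du\le C\int\varphi\{\Lambda(u)\}\,du\le C\mathcal J(h).$$

The sum over $v<2$ is finite, so (C.1) gives the claim.

*(a), upper test.* If $n=N(y)$, then $r_n=p_{n+1}+r_{n+1}\le y\{1+R(n+1)\}$. For $0<\varepsilon\le1$, Markov's inequality gives

$$1-F(t,\varepsilon y)\le t\sum_j\min\Big(1,\frac{p_j}{\varepsilon y}\Big)\le\frac C\varepsilon\,t\{1+N(y)\}.$$

In the other direction,

$$1-F(t,y)\ge1-(1-t)^{N(y)}\ge\tfrac12\min\{1,tN(y)\}.$$

Apply these bounds to $h$ and to its multiples. For any positive $h$, they show that $\mathcal S(ch)$ is finite either for all $c>0$ or for none. It is finite exactly when

$$\sum_k2^{-k}\sup_{2^{-k-1}<t\le2^{-k}}N\{h(t)\}<\infty.$$

For nondecreasing $h$, this is equivalent to $\int_0N\{h(t)\}dt<\infty$. Theorem 1 now gives the dichotomy.

*(b).* Take a sequence of $n$ along which $M=\{r_n/(np_n)\}^{1/2}\to\infty$, with $M>2$. Set

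$$t_n=\frac1{nM},\qquad\varepsilon_n=M^{-1/4},\qquad y_n=(1+\varepsilon_n)t_nr_n.$$

Then $t_nr_n=Mp_n$, and both $t_n$ and $y_n$ tend to zero.

The contribution to $X(t)$ of the indices $j>n$ has mean $tr_n$ and variance at most $tp_nr_n$. A union bound for $j\le n$ and Chebyshev's inequality give

$$1-F(t_n,y_n)\le M^{-1}+M^{-1/2}\to0.$$

For $s>1+\varepsilon_n$ with $st_n\le1/2$, (A.1) and Chernoff's bound give

$$F(st_n,y_n)\le\exp\{-M(s-1-\varepsilon_n)^2/(2s)\}.$$

The right side tends to zero for each $s>1$, and is at most $e^{-s/8}$ for $s\ge4$. Dominated convergence in $s=t/t_n$ yields

$$\int_{t_n}^{1/2}F(t,y_n)\log\frac e{F(t,y_n)}\,\frac{dt}t\to0.$$

Choose a subsequence $n_k$ along which these integrals are summable and $t_n$, $y_n$ strictly decrease. Put $h=y_{n_1}$ on $[t_{n_1},1/2]$, and $h=y_{n_k}$ on $[t_{n_k},t_{n_{k-1}})$ for $k\ge2$. Then $h$ is nondecreasing and $\mathcal J(h)<\infty$. Since $q(t_{n_k})\to1$, Fatou's lemma gives $\mathbb P(E_h)=1$. □

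#### Proof of Theorem 3

Condition (3.1) gives $p_n\asymp n^{-1/\sigma}$, so $R<\infty$. The upper test follows from Theorem 2(a). For the lower test we estimate $F$ by the classical method of exponential tilting; see Angtuncio Hernández and Uribe Bravo (2019) for tilting of exchangeable increment processes.

Let $g$ be continuously differentiable, with $g(0)=0$ and $|g'(z)|\le Ce^{-z/2}$. As $\lambda\to\infty$,

$$\sum_jg(\lambda p_j)=\int_0^\infty g'(z)N(z/\lambda)\,dz=D\lambda^\sigma\Big\{\int_0^\infty g'(z)z^{-\sigma}dz+O\Big(\frac1{\log_2\lambda}\Big)\Big\}.\tag{C.3}$$

To see this, use (3.1) for $z\le\sqrt\lambda$, and the bound $N(y)\le Cy^{-\sigma}$ elsewhere. The integral in braces equals $\Gamma(1-\sigma)$ for $g(z)=1-e^{-z}$. It equals $\sigma\Gamma(k-\sigma)$ for $g(z)=z^ke^{-z}$, $k=1,2,3$.

Put $D_0=D\,\Gamma(1-\sigma)$. Given $t$ and $y$, let $H=(\kappa^\sigma ty^{-\sigma})^{1/(1-\sigma)}$, and define $\lambda>0$ by $\lambda y=\sigma D_0t\lambda^\sigma$. Substitution gives

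$$H=(1-\sigma)D_0t\lambda^\sigma=D_0t\lambda^\sigma-\lambda y.$$

Assume that $t$ is small and $1\le H\le3\log_2(1/t)$. Then $\lambda^\sigma\ge c/t$, and both $t\lambda^\sigma/\log_2\lambda$ and $t^2\lambda^\sigma$ are bounded. Uniformly in this range, (C.3) gives

$$\log\mathbb Ee^{-\lambda X(t)}=\sum_j\log\{1-t(1-e^{-\lambda p_j})\}=-D_0t\lambda^\sigma+O(1).$$

Let $\tilde{\mathbb P}$ have density proportional to $e^{-\lambda X(t)}$. Under $\tilde{\mathbb P}$, the indicators in (2.1) are independent, with success probabilities $te^{-\lambda p_j}\{1+O(t)\}$. By (C.3), the variable $Z=\lambda\{X(t)-y\}$ then has mean $O(1)$ and variance $\asymp H$. The third absolute central moments of its summands add up to $O(H)$. Moreover,

$$F(t,y)=e^{-H+O(1)}\,\tilde{\mathbb E}(e^Z;Z\le0).$$

By Lemma 1(b), $Z$ lies in any given unit interval with $\tilde{\mathbb P}$-probability $O(H^{-1/2})$. So the last expectation is $O(H^{-1/2})$. The same lemma gives

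$$\tilde{\mathbb P}(-b<Z\le0)\ge(cb-C)H^{-1/2},\qquad1\le b\le\sqrt H.$$

Fix $b\ge1$ with $cb-C\ge1$, and put $H_0=b^2$. We conclude that

$$F(t,y)\asymp H^{-1/2}e^{-H},\qquad H_0\le H\le3\log_2(1/t).$$

In this range, $F\log(e/F)\asymp(1+H)^{1/2}e^{-H}$. Outside it we use the monotonicity of $F$ in $y$. For $H<H_0$, both expressions are $\asymp1$. For $H>3\log_2(1/t)$, both are $O(|\log t|^{-2})$, which is integrable against $dt/t$. The lower test now follows from Theorem 2(a).

Finally, take

$$h_\gamma(t)=\kappa t^{1/\sigma}\{\log_2(1/t)+\gamma\log_3(1/t)\}^{1-1/\sigma},$$

which is increasing near zero. Its test integral converges together with $\int^\infty u^{-1}(\log u)^{1/2-\gamma}du$, that is, exactly when $\gamma>3/2$. Since

$$\frac{\log_2(1/t)}{\log_3(1/t)}\Big\{\frac{h_\gamma(t)}{\kappa L(t)}-1\Big\}\to-\frac{\gamma(1-\sigma)}\sigma,$$

we obtain (1.3), and hence the first half of (1.1). The second half is the upper test with $h(t)=t^{1/\sigma}|\log t|^{r/\sigma}$. □

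#### Proof of Theorem 4

Write $z=\mu^{-1}\log_d(1/y)$. Condition (3.2) gives $N(y)=z+O(z^\beta)$ as $y\downarrow0$, so (3.2) also holds for the ranked weights. For large $n$ and $k\ge Cn^\beta$, it follows that

$$\log(p_n/p_{n+k})\ge\log_d(1/p_{n+k})-\log_d(1/p_n)\ge\mu k/2.$$

Hence $r_n=O(n^\beta p_n)$ and $R<\infty$. Theorem 2(a) gives the upper test.

Let $n=N(y)$, so that $r_n=p_{n+1}+r_{n+1}\le C(n+1)^\beta y$. By independence and Markov's inequality,

$$(1-t)^n\{1-Ct(n+1)^\beta\}\le F(t,y)\le(1-t)^n.$$

For small $y$ with $tz\le3\log_2(1/t)$, the quantities $t(n+1)^\beta$, $t|n-z|$ and $t^2n$ tend to zero uniformly as $t\downarrow0$. Thus $F(t,y)\asymp e^{-tz}$, and $F\log(e/F)\asymp(1+tz)e^{-tz}$. For larger $tz$, both of these last expressions are $O(|\log t|^{-2})$ by monotonicity. The lower test follows from Theorem 2(a).

The choice $H(t)=\log_2(1/t)+\gamma\log_3(1/t)$ corresponds to a boundary that increases near zero. Its integral converges exactly when $\gamma>2$, which proves the last assertion. □

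### Appendix D. Proof of Proposition 3

(a) Write $\nu_j=\gamma_j/(\gamma_j+\gamma_j')$, with independent gamma variables of shapes $\alpha$ and $\theta+\tau j$. Chernoff's bound and Borel–Cantelli give $\gamma_j+\gamma_j'=\tau j+O(j^{2/3})$ a.s.

With $\psi$ the digamma function, $\log(1-\nu_j)$ has mean

$$\psi(\theta+\tau j)-\psi(\alpha+\theta+\tau j)=-\alpha/(\tau j)+O(j^{-2}),$$

and variance $\psi'(\theta+\tau j)-\psi'(\alpha+\theta+\tau j)=O(j^{-2})$. If $\zeta_j$ denotes its centered version, then $\sum j^{1/3}\zeta_j$ converges a.s. Summation by parts gives $\sum_{i>j}\zeta_i=o(j^{-1/3})$. Hence $W$ exists in $(0,\infty)$, and

$$\pi_j=W\gamma_jj^{-1/\sigma}\{1+O(j^{-1/3})\}.$$

The count $M(z)=\#\{j:z\gamma_j^\sigma>j\}$ is a sum of independent indicators, with mean $z\,\mathbb E\gamma_1^\sigma+O(1)$. Lemma 1(a), Borel–Cantelli along the integers, and monotonicity give $M(z)=z\,\mathbb E\gamma_1^\sigma+O(z^{2/3})$ a.s.

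Put $z=(W/y)^\sigma$ and treat the indices $j\le z^{3/4}$ separately. For small $y$,

$$M(z-Cz^{3/4})-z^{3/4}\le N(y)\le M(z+Cz^{3/4})+z^{3/4}.$$

This proves (3.1), since $\mathbb E\gamma_1^\sigma=\Gamma(\alpha+\sigma)/\Gamma(\alpha)$.

(b) Square integrability gives $\log\nu_j=o(j^{1/2})$ a.s. The law of the iterated logarithm for $\sum_{i<j}\log(1-\nu_i)$ then yields (3.2) with $\beta=2/3$.

(c) The first level is covered by (b), with $\mu=1/\theta_1$. Given the weights $\pi_j^{(i-1)}$ of level $i-1$, those of level $i$ are proportional to independent gamma variables $\gamma_j$ with shapes $a_j=\theta_i\pi_j^{(i-1)}$. For $a_j\le1$ and $0<y<1$, the gamma density gives

$$\mathbb P(\gamma_j\le y)\le2y^{a_j},\qquad\mathbb P(\gamma_j>y)\le2a_j\{1+\log(1/y)\}.$$

Since $\sum a_j<\infty$, Borel–Cantelli shows that $j^{-2}\le a_j\log(1/\gamma_j)\le j$ for all large $j$, a.s. Thus

$$\log_2(1/\pi_j^{(i)})=\log(1/\pi_j^{(i-1)})+O(\log j).$$

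Taking $i-2$ further logarithms gives

$$\log_i(1/\pi_j^{(i)})=\log_{i-1}(1/\pi_j^{(i-1)})+O(\log j),$$

and the claim follows by induction.

(d) Apply the absolute continuity recalled in Section 1.3 to the $d$ independent ranked weight sequences. It then suffices to treat $\theta_1=\dots=\theta_d=0$.

Say that a Poisson process has index $s$ if the mean number of its points above $y$ is proportional to $y^{-s}$. The weights of $P_1$ are proportional to the points of a Poisson process of index $\sigma_1$. Suppose that those of $P_{i-1}$ are proportional to the points $\Delta_j$ of one with index $s<1$.

By the stable subordinator representation, the weights of $P_i$ are proportional to $\Delta_j^{1/\sigma_i}S_j$, where the $S_j$ are iid positive $\sigma_i$-stable variables independent of $(\Delta_j)$. Since $\mathbb ES_1^{s\sigma_i}<\infty$, these points form a Poisson process of index $s\sigma_i$. By induction, the index at level $d$ is $\sigma_1\cdots\sigma_d$. A unit-rate Poisson process has $z+O(z^{2/3})$ points in $[0,z]$ a.s., which gives (3.1). □

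## References

Angtuncio Hernández O, Uribe Bravo G (2019) Dini derivatives for exchangeable increment processes and applications. arXiv:1903.04745

Bonami A (1970) Étude des coefficients de Fourier des fonctions de $L^p(G)$. Annales de l'Institut Fourier 20(2):335–402

Boucheron S, Lugosi G, Massart P (2013) Concentration Inequalities. Oxford University Press, Oxford

Breiman L (1968) A delicate law of the iterated logarithm for non-decreasing stable processes. Annals of Mathematical Statistics 39:1818–1824

Doss H, Sellke T (1982) The tails of probabilities chosen from a Dirichlet prior. Annals of Statistics 10:1302–1305

Fristedt BE (1967) Sample function behavior of increasing processes with stationary, independent increments. Pacific Journal of Mathematics 21:21–33

Fristedt BE, Pruitt WE (1971) Lower functions for increasing random walks and subordinators. Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 18:167–182

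Gil-Leyva MF, Palacios Ramirez V, de Carvalho M. On the tails of Pitman–Yor random probability measures: Transport maps and stick-breaking constructions. Manuscript

Kallenberg O (1974) Path properties of processes with independent and interchangeable increments. Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 28:257–271

Kallenberg O (2005) Probabilistic Symmetries and Invariance Principles. Springer, New York

Klass MJ (1985) The Robbins–Siegmund series criterion for partial maxima. Annals of Probability 13:1369–1370

Lévy P (1931) Sur les séries dont les termes sont des variables éventuelles indépendantes. Studia Mathematica 3:119–155

Nourdin I, Peccati G, Yang X (2020) Restricted hypercontractivity on the Poisson space. Proceedings of the American Mathematical Society 148; arXiv:1904.08211

Palacios Ramirez V, de Carvalho M, Gutiérrez L (2025) Heavy-tailed NGG-mixture models. Bayesian Analysis 20:1315–1343

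Petrov VV (1995) Limit Theorems of Probability Theory. Oxford University Press, Oxford

Pitman J (1996) Some developments of the Blackwell–MacQueen urn scheme. In: Statistics, Probability and Game Theory, IMS Lecture Notes–Monograph Series 30, pp 245–267

Pitman J, Yor M (1997) The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. Annals of Probability 25:855–900

Pruitt WE (1991) An integral test for subordinators. In: Random Walks, Brownian Motion, and Interacting Particle Systems. Birkhäuser, Boston

Witsenhausen HS (1975) On sequences of pairs of dependent random variables. SIAM Journal on Applied Mathematics 28:100–113
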